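\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Properties}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\icx}{\le_{\mathrm{icx}}}

\begin{document}

\title{Explicit Stationary Distribution and Monotonicity in Server Dependence --- the $GI/M_D/c$ Model with Ordered Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thapa and Zhao solved the queue with Poisson arrivals and two Marshall--Olkin dependent servers. They conjectured that, for homogeneous servers, its mean queue length increases with the dependence. Bu, Thapa and Zhao later reduced the Poisson model with $c$ heterogeneous servers to a linear system with $2^c-1$ unknowns. We study the model with renewal arrivals, $c$ heterogeneous servers and arbitrary Marshall--Olkin rates. When idle servers are selected in a fixed order, we give the whole stationary distribution explicitly, in terms of one scalar root and with no linear system left to solve. We then prove that the stationary waiting time and queue length increase in the increasing convex order when the dependence increases in the supermodular order. This holds for every assignment rule satisfying Luce's choice axiom, including any fixed order, random selection, and every rule for two servers. The conjecture is a special case. Examples show that the condition on the rule cannot be dropped, and that the conclusion fails for the usual stochastic order.
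\end{abstract}

\section{Introduction}

\subsection{Motivations}

Parallel servers that share power, a controller or a communication link can end several services at the same instant. Thapa and Zhao~\cite{TZ} modelled this by two servers exposed to individual and common Poisson shocks, the $M/M_D/2$ queue. Applications usually have more servers, of different speeds, and their input need not be Poisson. Two questions then arise.
\begin{itemize}
\item \textbf{Is there still an explicit solution?} With heterogeneous servers the state must record which servers are busy, so the three boundary states of \cite{TZ} become $2^c-1$.
\item \textbf{Does more dependence mean more delay?} This is conjectured in \cite{TZ} for two homogeneous servers. For very unequal servers, the numerical results there show a shorter queue in the dependent system, so even the direction of the effect is in question.
\end{itemize}

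\subsection{Literature review}

Mitchell \textit{et al.}~\cite{Mitchell} simulated a tandem queue with correlated exponential services. Pang and Whitt~\cite{PW} treated infinite-server queues with dependent services inside a batch. A longer account of such work is given in \cite{TZ}.

For independent servers, Kendall~\cite{Kendall} found the geometric tail of the $GI/M/c$ queue, and Tak\'acs~\cite{Takacs} obtained its boundary probabilities from binomial moments. Neuts~\cite{Neuts} developed the matrix-geometric theory. Palm~\cite{Palm} introduced a recursion for the overflow from ordered servers. Cooper~\cite{Cooper} studied ordered servers with different rates and Poisson input, and Nawijn~\cite{Nawijn} found the traffic carried by each server of the ordered $GI/M/c$ queue. Shanthikumar and Yao~\cite{SY} compared different entry orders.

Thapa and Zhao~\cite{TZ} proved that the $M/M_D/2$ queue is a Markov chain and, in their Theorem~2, gave its stationary distribution.

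The closest work is that of Bu, Thapa and Zhao~\cite{BTZ}, for Poisson arrivals, any $c$ and any assignment rule. They obtained the stability condition, the geometric tail, and the exponential law of the waiting time given delay. Their boundary probabilities follow from a scalar recursion for homogeneous servers, and from a generator on $2^c-1$ states for heterogeneous servers. On the effect of dependence, they ordered the waiting times \emph{conditional on delay} for two three-server families.

B\"auerle, Blatter and M\"uller~\cite{BBM} characterized the supermodular order of L\'evy processes through their L\'evy measures. We use this order for the shock rates. General comparison methods can be found in M\"uller and Stoyan~\cite{MS}.

\subsection{Main contributions in this paper}

Both main results allow any interarrival distribution with finite positive mean, any number of heterogeneous servers, and any shock rates.

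Theorem~\ref{the:2} gives the stationary distribution of a stable system. Its first part, the geometric tail for every assignment rule, extends \cite{TZ,BTZ} to renewal input by classical means. Its second part solves the boundary equations under ordered entry. Once the root and the required values of the interarrival transform are known, the formula takes $O(c2^c)$ operations, for a model with $2^c-1$ shock rates. Ordinary Gaussian elimination on the boundary takes order $8^c$. The method combines Tak\'acs's moments with a version of Palm's recursion indexed by sets of servers.

Theorem~\ref{the:3} shows that more dependence increases the \emph{unconditional} waiting time and the queue length in the increasing convex order, for every assignment rule satisfying Luce's choice axiom. The faster servers need not be preferred. The theorem identifies the best and the worst dependence for given marginal rates, and it contains the conjecture of \cite{TZ}. To our knowledge, it and the boundary solution are new for dependent heterogeneous servers even with Poisson arrivals.

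\subsection{Organization of the paper}

Section~\ref{sec:2} describes the service mechanism and the dependence order. Section~\ref{sec:3} defines the queue and its Markov chain. Section~\ref{sec:4} derives the stationary distribution, Section~\ref{sec:5} treats the impact of dependence, and Section~\ref{sec:6} concludes.

\section{Multivariate dependent service times}\label{sec:2}

Write $[j]=\{1,\dots,j\}$, $C=[c]$ and $S+j=S\cup\{j\}$. The word ``increasing'' is used in the weak sense.

\begin{definition}[Marshall and Olkin~\cite{MO}]
Let $\mu=(\mu_I)$ be non-negative rates indexed by the nonempty sets $I\subseteq C$. Shocks of type $I$ form a Poisson process of rate $\mu_I$ and hit every server in $I$. Different types are independent. The times at which the servers are first hit have the \emph{Marshall--Olkin distribution}, with survival function $\exp(-\sum_I\mu_I\max_{i\in I}t_i)$.
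\end{definition}

We assume that every marginal rate $m_i=\sum_{I\ni i}\mu_I$ is positive, and put
\[
m=\sum_{i}m_i=\sum_I|I|\mu_I,\qquad
\psi(T)=\sum_{I\cap T\neq\emptyset}\mu_I,\qquad
\Lambda(z)=\sum_I\mu_I(1-z^{|I|}).
\]
Let $K_t$ be the set of servers not hit in $(0,t]$, and let $Y_t$ be the sum of the sizes $|I|$ of the shocks in $(0,t]$. The following are standard facts about Poisson processes.

\begin{property}\label{prop}
\textbf{(1)} $P(T\subseteq K_t)=e^{-\psi(T)t}$.

\textbf{(2)} $E[z^{Y_t}]=e^{-\Lambda(z)t}$ for $0\le z\le1$, and $E[Y_t]=mt$.

\textbf{(3)} For $\Theta\ge\psi(C)$, put $\mu_\emptyset=\Theta-\psi(C)$. The shocks can be generated by one Poisson process of rate $\Theta$, whose points independently have type $I\subseteq C$ with probability $\mu_I/\Theta$. Type $\emptyset$ has no effect.
\end{property}

\subsection{Comparing the strength of dependence}

A function $g$ on the subsets of $C$ is \emph{supermodular} if, for each $j$, the difference $g(S+j)-g(S)$ is increasing in $S\subseteq C\setminus\{j\}$. It is \emph{submodular} if $-g$ is supermodular.

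\begin{definition}
We write $\mu\preceq\mu'$ if $\sum_I\mu_Iu(I)\ge\sum_I\mu'_Iu(I)$ for every increasing submodular $u$ with $u(\emptyset)=0$.
\end{definition}

Any submodular function becomes increasing after adding a multiple of $|I|$. Hence, for equal marginal rates, $\preceq$ is the supermodular order, and $\mu'$ is the more dependent family. In general $\mu'$ may also be slower. Primes always refer to the rates $\mu'$.

The next two lemmas are of a standard kind; see \cite{BBM,MS} and, for the nested bound, Edmonds~\cite{Edmonds}.

\begin{lemma}\label{lem:order}
\textbf{(1)} Moving a rate $\epsilon$ from each of two types $I,J$ to each of $I\cup J$ and $I\cap J$ (ignored if empty) preserves the marginal rates and gives $\mu'\succeq\mu$. In particular, if $c=2$ and the marginal rates agree, then $\mu_{12}\le\mu'_{12}$ implies $\mu\preceq\mu'$.

\textbf{(2)} Label the servers, for this statement only, so that $m_1\ge\dots\ge m_c$, and put $m_{c+1}=0$. Let $\mu^{\rm ind}_{\{i\}}=m_i$ and $\mu^{\rm nest}_{[k]}=m_k-m_{k+1}$, with all other rates zero. Both families have marginal rates $m_i$, and $\mu^{\rm ind}\preceq\mu\preceq\mu^{\rm nest}$.
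\end{lemma}

\begin{proof}
Part (1) is the inequality $u(I)+u(J)\ge u(I\cup J)+u(I\cap J)$. For (2), adding the elements of $I$ in increasing order gives
\[
\sum_{k\in I}\bigl(u([k])-u([k-1])\bigr)\le u(I)\le\sum_{k\in I}u(\{k\}).
\]
Equality holds on the left for the sets $[k]$ and on the right for singletons. Multiply by $\mu_I$ and sum. The outer sums depend only on the marginal rates.
\end{proof}

Define
\[
P_tg(S)=E[g(S\cap K_t)],\qquad Rg(S)=\sum_{I\subseteq C}\frac{\mu_I}{\Theta}\,g(S\setminus I).
\]
When two families are compared, we use a common $\Theta\ge\max(\psi(C),\psi'(C))$.

\begin{lemma}\label{lem:kill}
If $\mu\preceq\mu'$ and $g$ is increasing and supermodular, then $Rg\le R'g$ and $P_tg\le P'_tg$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For fixed $S$, the function $u(I)=g(S)-g(S\setminus I)$ is increasing and submodular with $u(\emptyset)=0$. Since $Rg(S)=g(S)-\Theta^{-1}\sum_I\mu_Iu(I)$, we get $Rg\le R'g$. Each map $S\mapsto g(S\setminus I)$ is increasing and supermodular, and hence so is $R^kg$ for every $k$. By induction, $R^kg\le R'R^{k-1}g\le(R')^kg$. Finally, $P_t=\sum_ke^{-\Theta t}(\Theta t)^kR^k/k!$.
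\end{proof}

\section{The $GI/M_D/c$ model}\label{sec:3}

The interarrival times are i.i.d.\ copies of $\tau\ge0$, independent of the shocks, with
\[
E[\tau]=1/\lambda\in(0,\infty),\qquad \varphi(s)=E[e^{-s\tau}].
\]
The waiting room is infinite, customers enter service in order of arrival, and no server idles while a customer waits. A shock of type $I$ completes the services in progress at the servers in $I$.

As in \cite{BTZ}, an \emph{assignment rule} gives the probability $\alpha(k|S)$ that the next customer takes server $k\notin S$ when the busy set is $S\ne C$. After a shock, waiting customers are assigned one by one under the same rule.

\begin{definition}
A rule is \emph{consistent} if
\begin{equation}\label{eq:luce}
\alpha(k|S)=\alpha(k|T)\sum_{l\notin T}\alpha(l|S)\qquad\text{whenever } S\subseteq T,\ k\notin T .
\end{equation}
\end{definition}

This is the choice axiom of Luce~\cite{Luce}. It holds for \emph{ordered entry}, where the idle server with the smallest label is taken; the labelling is arbitrary. It holds when an idle server is drawn with probability proportional to a fixed positive weight, uniform selection included. It also holds for every rule when $c=2$.

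\subsection{Markov chain}

Let $X_n$ be the state found by the $n$th arrival. It is either a \emph{boundary state}, that is, a busy set $S\subsetneq C$, or an integer $c+q$, meaning that all servers are busy and $q\ge0$ customers wait.

\begin{theorem}\label{the:1}
For every assignment rule, $\{X_n\}$ is a Markov chain with a single closed class, which contains $\emptyset$ and is aperiodic. If it has a stationary distribution, then that distribution is unique and $\lambda<m$.
\end{theorem}

\begin{proof}
The state $X_{n+1}$ is a function of $X_n$, the next interarrival time, the shocks during that time and the randomization of the rule. These inputs are i.i.d.\ over $n$, which gives the Markov property. Since every $m_i>0$, each state leads to $\emptyset$ in one step with positive probability. This gives the class structure and uniqueness.

Suppose the chain is stationary, and let $N_n$ be the number of customers in state $X_n$. Then $N_{n+1}-N_n=1-L_n$, where the number of departures $L_n$ is at most the total shock size in the interval, a variable of mean $m/\lambda$. The inequality is strict with positive probability, because $P(X_n=\emptyset)>0$. Letting $k\to\infty$ in $E[\min(N_{n+1},k)-\min(N_n,k)]=0$ gives $E[L_n]=1$ by dominated convergence. Hence $1<m/\lambda$.
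\end{proof}

\section{Stationary distribution of the $GI/M_D/c$ queue}\label{sec:4}

Assume $\lambda<m$. We construct the stationary distribution in four steps. The first three apply to every rule.

\paragraph{Step 1: Characteristic equation.}
The function $\varphi(\Lambda(z))=E[z^{Y_\tau}]$ is convex on $[0,1]$. It is positive at $0$, and at $1$ it has value $1$ and slope $m/\lambda>1$. Therefore
\begin{equation}\label{eq:r}
r=\varphi(\Lambda(r))
\end{equation}
has exactly one root $r\in(0,1)$, and $\varphi(\Lambda(z))>z$ on $[0,r)$. Put $\theta=\Lambda(r)>0$.

\paragraph{Step 2: Flow from the tail to the boundary.}
Place mass $r^q$ on each state $c+q$, $q\ge0$, and run the system without arrivals. By Properties~\ref{prop}(2), the mass on $c+q$ at time $t$ is
\begin{equation}\label{eq:mass}
\sum_{k\ge0}r^{q+k}P(Y_t=k)=r^qe^{-\theta t}.
\end{equation}
At the random time $\tau$ it is $r^{q+1}$. The remaining mass is $1/(1-r)-r/(1-r)=1$, so it forms a probability distribution $\varepsilon$ on the boundary states.

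The boundary is entered when a shock $I$ finds $q<|I|$ customers waiting. Let $S(I,q)$ be the busy set obtained from $C\setminus I$ by $q$ assignments. If this happens at time $t<\tau$, then all servers in $T$ are busy at time $\tau$ exactly when $T\subseteq S(I,q)$ and no shock hits $T$ in $(t,\tau]$. By \eqref{eq:mass} and Properties~\ref{prop}(1),
\[
\sum_{S\supseteq T}\varepsilon(S)=\eta(T)\,d(T),\qquad T\subseteq C,
\]
where
\begin{align}
\eta(T)&=\sum_I\mu_I\sum_{q=0}^{|I|-1}r^q\,P\bigl(T\subseteq S(I,q)\bigr),\label{eq:eta}\\
d(T)&=E\int_0^\tau e^{-\theta t-\psi(T)(\tau-t)}\,dt=\frac{\varphi(\psi(T))-r}{\theta-\psi(T)}.\label{eq:d}
\end{align}
The last quotient is read as $E[\tau e^{-\theta\tau}]$ when $\psi(T)=\theta$.

\paragraph{Step 3: Boundary equations.}
Let $B$ be the matrix on the boundary states whose row $S$ is that of the transition matrix if $|S|\le c-2$, and is zero if $|S|=c-1$. Rows of the first kind sum to one. A zero row is reached from every state by arrivals without shocks, so $x=\varepsilon\sum_{k\ge0}B^k$ is finite. Summing $x=\varepsilon+xB$ over the boundary gives
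\begin{equation}\label{eq:level}
\sum_{|S|=c-1}x(S)=1 .
\end{equation}

The measure with mass $x(S)$ on $S$ and $r^{q+1}$ on $c+q$ is invariant. Indeed, by \eqref{eq:level}, just after an arrival it has mass $r^q$ on $c+q$ for every $q\ge0$. By Step~2, this part yields $r^{q+1}$ on $c+q$ and $\varepsilon$ on the boundary at the next arrival. The other part yields $xB$.

Let $S^+$ be the busy set after one assignment in state $S$. Define
\begin{equation}\label{eq:ab}
z(T)=\sum_{S\subsetneq C}x(S)P(T\subseteq S^+),\quad
a(T)=\varphi(\psi(T)),\quad b(T)=\eta(T)d(T)-a(T).
\end{equation}
By \eqref{eq:level}, the states with $|S|\le c-2$ contribute $z(T)-1$ to $z(T)$. Summing $x=\varepsilon+xB$ over the boundary states containing $T$ therefore gives
\begin{equation}\label{eq:moment}
\sum_{S\supseteq T}x(S)=b(T)+a(T)z(T),\qquad T\subseteq C.
\end{equation}

\paragraph{Step 4: Elimination of the servers under ordered entry.}
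Now $S(I,q)$ consists of $C\setminus I$ and the $q$ smallest elements of $I$. Let $n(I,T)$ be the number of elements of $I$ not exceeding $\max(I\cap T)$, with $n(I,T)=0$ if $I\cap T=\emptyset$. Then $T\subseteq S(I,q)$ if and only if $q\ge n(I,T)$, so
\begin{equation}\label{eq:eta2}
\eta(T)=\sum_I\mu_I\,\frac{r^{n(I,T)}-r^{|I|}}{1-r}.
\end{equation}
Put $a_0=a$ and $b_0=b$. For $j=1,\dots,c$ and $T\subseteq C\setminus[j]$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
\kappa_j(T)&=1-a_{j-1}(T)+a_{j-1}(T+j), & a_j(T)&=a_{j-1}(T+j)/\kappa_j(T),\\
\delta_j(T)&=b_{j-1}(T)-b_{j-1}(T+j), & b_j(T)&=b_{j-1}(T+j)+a_j(T)\delta_j(T).
\end{aligned}
\end{equation}
By induction, $\kappa_j(T)\ge a_{j-1}(T+j)>0$ and $0<a_j(T)\le1$, so these quantities are well defined. For independent servers, the first line is Palm's recursion.

For $0\le j\le c$ and $T\subseteq C\setminus[j]$, let
\[
v_j(T)=\sum_{[j]\subseteq S\subsetneq C}x(S)\one\{T\subseteq S\},\qquad
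z_j(T)=\sum_{[j]\subseteq S\subsetneq C}x(S)\one\{T\subseteq S^+\}.
\]
If $[j-1]\subseteq S$, then $j\in S^+$. If in addition $j\notin S$, then $S^+=S+j$. Hence, for $j\ge1$ and $T\subseteq C\setminus[j]$,
\begin{gather}
v_{j-1}(T+j)=v_j(T),\qquad z_{j-1}(T+j)=z_{j-1}(T),\label{eq:id1}\\
z_{j-1}(T)-z_j(T)=v_{j-1}(T)-v_j(T).\label{eq:id2}
\end{gather}

We claim that $v_j=b_j+a_jz_j$. For $j=0$ this is \eqref{eq:moment}. If it holds for $j-1$, then applying it to $T$ and $T+j$ and using \eqref{eq:id1} gives
\begin{align*}
v_{j-1}(T)&=b_{j-1}(T)+a_{j-1}(T)\,z_{j-1}(T),\\
v_j(T)&=b_{j-1}(T+j)+a_{j-1}(T+j)\,z_{j-1}(T).
\end{align*}
Subtracting and using \eqref{eq:id2}, we obtain
\begin{equation}\label{eq:back}
z_{j-1}(T+j)=z_{j-1}(T)=\frac{\delta_j(T)+z_j(T)}{\kappa_j(T)}.
\end{equation}
Substitution into the expression for $v_j(T)$ proves the claim for $j$. Thus \eqref{eq:back} holds for all $j$. Since $z_0=z$ and $z_c(\emptyset)=0$, iterating it determines $z$. Inclusion--exclusion in \eqref{eq:moment} and normalization now give the following theorem.

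\begin{theorem}\label{the:2}
For every assignment rule, the chain $\{X_n\}$ of the $GI/M_D/c$ queue has a stationary distribution $\pi$ if and only if $\lambda<m$. In that case the following hold, with $r$ given by \eqref{eq:r}.

\textbf{(1)} For every rule, with $z$ defined in \eqref{eq:ab},
\[
\sum_{|S|=c-1}\pi_S=K,\qquad \pi_{c+q}=Kr^{q+1}\quad(q\ge0),\qquad
K=\Bigl[z(\emptyset)+\frac{r}{1-r}\Bigr]^{-1}.
\]

\textbf{(2)} Under ordered entry, for every $S\subsetneq C$,
\begin{equation}\label{eq:main}
\pi_S=K\sum_{S\subseteq T\subseteq C}(-1)^{|T\setminus S|}\bigl[b(T)+a(T)z(T)\bigr],
\qquad
z(T)=\sum_{j=1}^c\frac{\delta_j(T\setminus[j])}{\prod_{i=1}^j\kappa_i(T\setminus[i])}.
\end{equation}
Here $a,b$ are given by \eqref{eq:d}, \eqref{eq:ab} and \eqref{eq:eta2}, and $\kappa_j,\delta_j$ by \eqref{eq:rec}.
\end{theorem}

\begin{remark}
Given $r$ and the transform values in \eqref{eq:d}, all boundary probabilities in \eqref{eq:main} cost $O(c2^c)$ arithmetic operations. The recursions \eqref{eq:rec} and \eqref{eq:back} cost $O(2^c)$. Also, $\eta(T)=\sum_{\emptyset\ne J\subseteq C\setminus T}\beta(J)$, where $\beta(J)$ sums $\mu_Ir^{|I|-|J|}$ over those $I$ whose $|J|$ largest elements form $J$. Each $I$ contributes to $|I|$ sets $J$. Thus $\psi$, $\eta$ and the alternating sum are sums over subsets or supersets, which can be formed one coordinate at a time.
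\end{remark}

Let $W$ be the stationary waiting time before service. Let $Q$ have the long-run time-average distribution of the number of waiting customers.

\begin{corollary}\label{cor:WQ}
Let $\lambda<m$ and $P_d=Kr/(1-r)$. For every rule, all $t\ge0$ and all integers $k\ge0$,
\[
P(W>t)=P_d\,e^{-\theta t},\qquad E[W]=P_d/\theta,\qquad E[(Q-k)^+]=\lambda E[W]\,r^k .
\]
\end{corollary}

\begin{proof}
A customer who finds $c+q$ waits longer than $t$ exactly when $Y_t\le q$. Hence $P(W>t)=\sum_qKr^{q+1}P(Y_t\le q)=P_dE[r^{Y_t}]$. By \eqref{eq:mass}, the mean time spent in $c+q$ between two arrivals is $Kr^q(1-r)/\theta$. Multiplying by $\lambda$ gives the long-run fraction of time in that state, and summing gives the last formula.
\end{proof}

\subsection{Two servers, and homogeneous servers}

In these two cases the solution is explicit for every rule.

\begin{corollary}\label{cor:two}
Let $c=2$, $\lambda<m$ and $p_i=\alpha(i|\emptyset)$. Put
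\[
e_1=(\mu_2+p_1r\mu_{12})\,d(\{1\}),\qquad e_2=(\mu_1+p_2r\mu_{12})\,d(\{2\}).
\]
Then $\pi_S=Kx(S)$, where $K^{-1}=x(\emptyset)+1/(1-r)$ and
\[
x(\emptyset)=\frac{1-e_1-e_2}{p_1\varphi(m_1)+p_2\varphi(m_2)},\qquad
x(\{i\})=e_i+p_i\varphi(m_i)\,x(\emptyset).
\]
\end{corollary}

\begin{proof}
By Step~2, $\varepsilon(\{i\})=e_i$. The formula for $x(\{i\})$ is the equation $x=\varepsilon+xB$ at $\{i\}$, and \eqref{eq:level} then determines $x(\emptyset)$.
\end{proof}

\begin{remark}
For Poisson arrivals, $\pi$ is also the time-stationary distribution, $d(T)=r/(\lambda+\psi(T))$, and \eqref{eq:r} reads
\begin{equation}\label{eq:poisson}
\lambda=\sum_I\mu_I(r+r^2+\dots+r^{|I|}).
\end{equation}
Corollary~\ref{cor:two} then gives the distribution found in \cite[Theorem~2]{TZ}.
\end{remark}

\begin{corollary}
Let $\lambda<m$, and let $\mu_I$ depend only on $|I|$. Write $A_k$ and $d_k$ for $a(T)$ and $d(T)$ when $|T|=k$. For every rule, $\sum_{|S|=n}\pi_S=K\sum_{j=n}^{c-1}(-1)^{j-n}\binom jn h_j$ for $n<c$, and $z(\emptyset)=h_0$, where
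\[
h_j=\sum_{k=j+1}^c\Biggl[\binom ck-\frac{d_k}{A_k}\sum_I\mu_I\sum_{q=0}^{|I|-1}r^q\binom{c-|I|+q}{k}\Biggr]\prod_{i=j+1}^{k-1}\frac{1-A_i}{A_i}.
\]
\end{corollary}

\begin{proof}
Let $h_k=\sum_Sx(S)\binom{|S|}{k}$, so that $h_c=0$. Summing \eqref{eq:moment} over $|T|=k\ge1$ gives $h_k=\sum_{|T|=k}b(T)+A_k(h_k+h_{k-1})$. Evaluate the sum by \eqref{eq:eta}, solve downwards in $k$, and invert the binomial moments.
\end{proof}

\section{Impact of service-time dependence on performance}\label{sec:5}

We write $V\icx V'$ if $E[f(V)]\le E[f(V')]$ for every increasing convex $f$ on $[0,\infty)$.

\subsection{The comparison theorem}

\begin{theorem}\label{the:3}
Consider two $GI/M_D/c$ queues with the same interarrival distribution, the same consistent assignment rule, and shock rates $\mu\preceq\mu'$.

\textbf{(1)} Suppose the first customer finds the same busy set and no queue in both systems, and let $W_k,W'_k$ be the waiting times of the $k$th customer. For every $n$ and every increasing convex $f$,
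\[
\sum_{k=1}^nE[f(W_k)]\le\sum_{k=1}^nE[f(W'_k)].
\]

\textbf{(2)} If $\lambda<m'$, then $\lambda<m$, and
\[
r\le r',\qquad W\icx W',\qquad Q\icx Q'.
\]
\end{theorem}

The proof is an induction on the number of customers. In place of the queue length, it follows the age of the next customer to be assigned. Age variables are familiar in the analysis of renewal-input queues; see Sengupta~\cite{Sengupta}.

\begin{proof}
An increasing convex function on $[0,\infty)$ is a constant plus a positive mixture of the functions $w\mapsto(w-t)^+$, $t\ge0$. So we may take $f(w)=(w-t)^+$. Steps 1--3 concern a single system, and Steps 4--5 compare the two.

\medskip
\textbf{Step 1: The cost of the next $n$ customers.}
Let $S\subseteq C$ and $y\in\mathbb R$. Start at time $0$ with the servers in $S$ busy, and consider $n$ further customers with arrival times $-y,\,-y+\tau_1,\,-y+\tau_1+\tau_2,\dots$. They enter service in order, as early as possible but not before time $0$. Let $U_n(S,y)$ be the expected sum of $f$ over their waiting times, with $U_0=0$. While one of them waits, every shock admits at least one of them. Hence
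\begin{equation}\label{eq:growth}
0\le U_n(S,y)\le n\bigl(y^++n/\psi(C)\bigr).
\end{equation}

Let $\xi$ be the time and $J\neq\emptyset$ the type of the first shock, independent of $\tau$. Then
\begin{align}
U_n(S,y)&=f(y)+\sum_{k\notin S}\alpha(k|S)\,E[U_{n-1}(S+k,y-\tau)], && y\ge0,\ S\ne C,\ n\ge1,\label{eq:U1}\\
U_n(C,y)&=E[U_n(C\setminus J,y+\xi)], && y\in\mathbb R,\label{eq:U2}\\
U_n(S,y)&=E[U_n(S\cap K_{-y},0)], && y\le0.\label{eq:U3}
\end{align}
In \eqref{eq:U1} the first customer is assigned at once. In \eqref{eq:U2} nobody is assigned before $\xi$, whether or not the first customer has arrived. In \eqref{eq:U3} nobody arrives before time $-y$.

\medskip
\textbf{Step 2: The cost of one more busy server.}
For $j\notin S$, put
\[
D_n(S,j,y)=U_n(S+j,y)-U_n(S,y),\qquad \bar D_n(S,y)=\sum_{k\notin S}\alpha(k|S)D_n(S,k,y).
\]
Fix $n\ge1$ and $y\ge0$, and write $g(T)=f(y)+E[U_{n-1}(T,y-\tau)]$. For $S\ne C$ and $S\subseteq T\subseteq C$,
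\begin{equation}\label{eq:retry}
U_n(T,y)=\sum_{k\notin T}\alpha(k|S)\,g(T+k)+\sum_{k\in T\setminus S}\alpha(k|S)\,U_n(T,y).
\end{equation}
This is trivial for $T=C$, and otherwise follows from \eqref{eq:luce} and \eqref{eq:U1}.

Suppose $S+j\ne C$. By \eqref{eq:U1}, $U_n(S+j,y)-g(S+j)=E[\bar D_{n-1}(S+j,y-\tau)]$. Subtracting \eqref{eq:retry} at $T=S$ from \eqref{eq:retry} at $T=S+j$ thus gives, for $y\ge0$,
\begin{equation}\label{eq:D1}
D_n(S,j,y)=\sum_{k\notin S+j}\alpha(k|S)\,E[D_{n-1}(S+k,j,y-\tau)]+\alpha(j|S)\,E[\bar D_{n-1}(S+j,y-\tau)].
\end{equation}

Suppose instead $S+j=C$. Using \eqref{eq:U2} and \eqref{eq:U1} in the two possible orders,
\begin{align*}
U_n(C,y)&=E[f(y+\xi)]+E\sum_{k\in J}\alpha(k|C\setminus J)\,U_{n-1}\bigl((C\setminus J)+k,\,y+\xi-\tau\bigr),\\
U_n(S,y)&=f(y)+E[U_{n-1}(C,y-\tau)]=f(y)+E[U_{n-1}(C\setminus J,\,y+\xi-\tau)].
\end{align*}
Therefore, for $y\ge0$,
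\begin{equation}\label{eq:D2}
D_n(S,j,y)=E[f(y+\xi)-f(y)]+E[\bar D_{n-1}(C\setminus J,\,y+\xi-\tau)].
\end{equation}

Finally, for $y\le0$ and any $j\notin S$, \eqref{eq:U3} gives
\begin{equation}\label{eq:D3}
D_n(S,j,y)=E\bigl[\one\{j\in K_{-y}\}\,D_n(S\cap K_{-y},j,0)\bigr].
\end{equation}
Together, \eqref{eq:D1}--\eqref{eq:D3} express $D_n$ as a non-negative function plus a positive linear operator applied to $D_{n-1}$. Neither the function nor the operator depends on $n$. Since $D_0=0$, induction gives
\begin{equation}\label{eq:Dmono}
0\le D_{n-1}\le D_n .
\end{equation}

\medskip
\textbf{Step 3: $D_n(S,j,y)$ is increasing in $S$ and in $y$.}
This is trivial for $n=0$. Assume it for $n-1$.

Let $y\ge0$, and let $i,j\notin S$ be distinct. Combine \eqref{eq:retry} at $T=S+i+j$, $S+i$, $S+j$ and $S$ with signs $+,-,-,+$, and collect the coefficient of each $\alpha(k|S)$:
\begin{align*}
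D_n(S+i,j,y)&-D_n(S,j,y)\\
={}&\sum_{k\notin S+i+j}\alpha(k|S)\,E\bigl[D_{n-1}(S+k+i,j,y-\tau)-D_{n-1}(S+k,j,y-\tau)\bigr]\\
&+\alpha(i|S)\bigl(D_n(S+i,j,y)-E[D_{n-1}(S+i,j,y-\tau)]\bigr)\\
&+\alpha(j|S)\bigl(D_n(S+j,i,y)-E[D_{n-1}(S+j,i,y-\tau)]\bigr).
\end{align*}
The sum over $k$ is non-negative because $D_{n-1}$ is increasing in the set. The other two terms are non-negative because, by monotonicity in $y$ and \eqref{eq:Dmono},
\[
D_{n-1}(\cdot,\cdot,y-\tau)\le D_{n-1}(\cdot,\cdot,y)\le D_n(\cdot,\cdot,y).
\]
So $D_n$ is increasing in $S$ for $y\ge0$, and by \eqref{eq:D3} also for $y<0$.

On $[0,\infty)$, $D_n$ is increasing in $y$ by \eqref{eq:D1}, \eqref{eq:D2}, the induction hypothesis and the convexity of $f$. On $(-\infty,0]$, the set $K_{-y}$ grows with $y$, and $D_n(\cdot,j,0)$ is non-negative and increasing. Hence \eqref{eq:D3} is increasing in $y$ there too. This completes the induction. In particular,
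\begin{equation}\label{eq:sm}
U_n(\cdot,y)\text{ is increasing and supermodular for all $n$ and $y$.}
\end{equation}

\medskip
\textbf{Step 4: $U_n\le U'_n$.}
Assume $U_{n-1}\le U'_{n-1}$. By \eqref{eq:U1}, $U_n(S,y)\le U'_n(S,y)$ for $y\ge0$ and $S\ne C$.

For $S=C$ and $y\ge0$, let $\zeta\sim\mathrm{Exp}(\Theta)$ be the first point of the process in Properties~\ref{prop}(3). Conditioning on it, and using \eqref{eq:sm} and Lemma~\ref{lem:kill},
\begin{align*}
U_n(C,y)&=E\bigl[(RU_n(\cdot,y+\zeta))(C)\bigr]\le E\bigl[(R'U_n(\cdot,y+\zeta))(C)\bigr],\\
U'_n(C,y)&=E\bigl[(R'U'_n(\cdot,y+\zeta))(C)\bigr].
\end{align*}
The terms with nonempty shocks have already been compared. So $w(y)=U_n(C,y)-U'_n(C,y)$ satisfies
\[
w(y)\le\gamma\,E[w(y+\zeta)],\qquad \gamma=\mu'_\emptyset/\Theta<1.
\]
Iterating $k$ times and using \eqref{eq:growth} gives $w(y)\le\gamma^kn\bigl(y+k/\Theta+n/\psi(C)\bigr)\to0$.

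For $y<0$, by \eqref{eq:U3}, \eqref{eq:sm} and Lemma~\ref{lem:kill},
\[
U_n(\cdot,y)=P_{-y}U_n(\cdot,0)\le P'_{-y}U_n(\cdot,0)\le P'_{-y}U'_n(\cdot,0)=U'_n(\cdot,y).
\]
Hence $U_n\le U'_n$ for all $n$. Taking $y=0$ proves (1).

\medskip
\textbf{Step 5: The stationary regime.}
The choice $u(I)=|I|$ in the definition of $\preceq$ gives $m\ge m'>\lambda$. Start from $X_1=\emptyset$. For every state $s$, we have $P(X_k=s)\to\pi_s$ and $P(X_k=s)\le\pi_s/\pi_\emptyset$. The function $s\mapsto E[f(W_k)\mid X_k=s]$ does not depend on $k$, and it is $\pi$-integrable by Corollary~\ref{cor:WQ}. Dominated convergence gives $E[f(W_k)]\to E[f(W)]$, and likewise in the primed system. Dividing (1) by $n$ and letting $n\to\infty$ yields $W\icx W'$.

The choice $u(I)=1-z^{|I|}$ gives $\Lambda\ge\Lambda'$ on $(0,1)$. Thus $\varphi(\Lambda(r'))\le\varphi(\Lambda'(r'))=r'$, and so $r\le r'$. By Corollary~\ref{cor:WQ}, $E[(Q-k)^+]\le E[(Q'-k)^+]$ for all integers $k\ge0$, which is $Q\icx Q'$.
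\end{proof}

\subsection{Extreme cases and the conjecture of Thapa and Zhao}

The next two corollaries follow from Theorem~\ref{the:3} and Lemma~\ref{lem:order}.

\begin{corollary}
Fix the interarrival distribution, a consistent rule, and marginal rates with $\lambda<m$. For all shock rates with these marginal rates,
\[
W^{\rm ind}\icx W\icx W^{\rm nest},\qquad Q^{\rm ind}\icx Q\icx Q^{\rm nest}.
\]
The bounds are attained by independent servers and by nested shocks, respectively.
\end{corollary}

\begin{corollary}\label{cor:conj}
Let $c=2$, and fix the interarrival distribution, the assignment rule, and $m_1,m_2$ with $\lambda<m_1+m_2$. Then $W$ and $Q$ increase with $\mu_{12}\in[0,\min(m_1,m_2)]$ in the increasing convex order. In particular, $E[Q]$ is increasing in $\mu_{12}$.
\end{corollary}

\begin{remark}
The conjecture of \cite[Section~5.4]{TZ} is the statement about $E[Q]$ for Poisson arrivals and $m_1=m_2$. That case also has a direct proof, which gives strict monotonicity. With $\rho=\lambda/m$, the flow balance $\lambda=m_1(K+2P_d)$ yields $E[Q]=2\rho r^2/(1-r^2)$. The root of $\lambda=mr-\mu_{12}r(1-r)$ is strictly increasing in $\mu_{12}$.
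\end{remark}

\begin{remark}
The shorter queue reported in \cite[Section~5.5]{TZ} occurs when $\mu_1/\mu_2=15$ and $m$ are held fixed. Then $m_1$ and $m_2$ vary with $\mu_{12}$. By Corollary~\ref{cor:conj}, independent servers with the new marginal rates would do at least as well. The gain therefore comes from the change of marginal rates.
\end{remark}

\subsection{Limits of the comparison}

\begin{example}[The usual stochastic order fails]
Take $c=2$, ordered entry, Poisson arrivals with $\lambda=21$, and $m_1=40$, $m_2=4$. Corollaries~\ref{cor:WQ} and~\ref{cor:two} give
\[
\begin{array}{c|ccccc}
\mu_{12} & r & \theta & x(\emptyset) & P(W>0) & E[W]\\ \hline
0 & 21/44 & 23 & 688/1155 & 24255/66644\approx0.3639 & \approx0.0158\\
4 & 1/2 & 21 & 134/175 & 175/484\approx0.3616 & \approx0.0172
\end{array}
\]
Here dependence raises the mean waiting time but lowers the probability of waiting.
\end{example}

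\begin{example}[Consistency cannot be dropped]
Take $c=4$, Poisson arrivals of rate $\lambda<1$, and marginal rates $1,1,1,\lambda^3$. Use ordered entry, except that $\alpha(4|\{2\})=1$. Under $\mu$ the servers are independent. Under $\mu'$ the shocks $\{1\}$ and $\{2\}$ are replaced by one shock $\{1,2\}$ of rate $1$, so $\mu\preceq\mu'$. We show that $E[W']/E[W]\to0$ as $\lambda\to0$.

In both systems \eqref{eq:poisson} gives $r\le\lambda/2$, and so $1\le\theta\le4$. Let $Z$ be the number of busy servers among $1,2,3$, and let $F$ be the event that server $4$ is busy. A queue is present with probability $rP_d\le P_d/2$. Hence each of the events $\{Z=j\}$, $F$ and $\{Z=j\}\cap F$ has at least half of its probability on states without a queue. Flow balance for $\{Z\ge j\}$ gives $P(Z=j)\le2\lambda P(Z=j-1)$ for $j=1,2,3$. Thus $P(Z=0)\to1$ and $P(Z=3)=O(\lambda^3)$.

Under $\mu'$ the state $\{2\}$ is never reached from $\emptyset$, so $F$ is entered only when an arrival finds $Z=3$. Flow balance for $F$ gives $\lambda^3P(F)\le2\lambda P(Z=3)$, and so $P(F)=O(\lambda)$. Flow balance for $\{Z\ge j\}\cap F$ gives
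\[
P(Z=j,F)\le2\lambda P(Z=j-1,F)+2\lambda P(Z=3),\qquad j=1,2,3.
\]
Therefore $P'_d=P(Z=3,F)=O(\lambda^4)$.

Under $\mu$ every state is left at rate at most $5$. The path $\emptyset\to\{1\}\to\{1,2\}\to\{2\}$ gives $\pi_{\{2\}}\ge\lambda^2\pi_\emptyset/125$. Flow balance for $F$ gives $\lambda^3P(F)\ge\lambda\pi_{\{2\}}$, so $P(F)\ge\pi_\emptyset/125$. Since $\pi_\emptyset+\pi_{\{4\}}=P(Z=0)\to1$, we get $\liminf\pi_{\{4\}}\ge1/126$. Three further arrivals fill the system, so $P_d\ge\lambda^3\pi_{\{4\}}/125$. Hence $E[W']/E[W]=O(\lambda)$.
\end{example}

\section{Concluding remarks}\label{sec:6}

The explicit solution of the $M/M_D/2$ queue extends to renewal arrivals and any number of heterogeneous Marshall--Olkin servers, provided idle servers are selected in a fixed order. For the larger class of consistent rules, more dependence increases delay in the increasing convex order.

Two questions remain. For three or more heterogeneous servers under other rules, Theorem~\ref{the:2} still leaves the finite system $x=\varepsilon+xB$, and we have no explicit solution for uniform selection. Also, the proof of Theorem~\ref{the:3} uses i.i.d.\ interarrival times in \eqref{eq:U1} and \eqref{eq:Dmono}. We do not know whether the stationary comparison holds for general stationary ergodic input.

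\end{document}
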